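# MINIMAX DISTRIBUTED LEAST SQUARE RANKING WITH DECODED RANDOM FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how accurately a ranking function can be learned when $N$ samples are spread over many processors and each processor sends one vector of $m$ random feature coefficients. The RKHS-norm rate stated for the existing method, DRank-RF, turns out to be unattainable. We propose a method, DRank-RF-D, that uses the features as a code for local kernel estimators. Under the same regularity assumption, with exponent $r\in(0,1]$, its RKHS-norm error is $N^{-r/(2r+2)}+m^{-r}$ up to logarithms, for at least $\sqrt N$ processors up to logarithms. Both terms have matching lower bounds, so smoother targets need fewer features. We also determine the worst-case error of DRank-RF itself on a pair of items.

## 1 INTRODUCTION

Distributed kernel learning fits a model on each part of a large sample and combines the results. For regression, averaging keeps the optimal rate if the parts are not too small (Zhang et al., 2015; Lin et al., 2017). For pairwise ranking, Chen et al. (2021) bound the error in the norm of the reproducing kernel Hilbert space (RKHS). This norm suits ranking because it controls the score difference of every pair of items. Their method reaches the full-sample rate by exchanging inputs over several rounds.

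Random features (Rahimi & Recht, 2007) reduce a local model to $m$ numbers. The paper *Distributed Least Square Ranking with Random Features*, cited below as [DRF], uses them to define DRank-RF. For $p$ equal parts, its Theorem 1 states the RKHS-norm rate $(N/p)^{-r/(1+r)}$ with $(N/p)^{2r/(1+r)}$ features. We show that this statement fails: the rate can lie below the minimax rate, and the output need not belong to the RKHS.

This paper obtains the optimal result in the same norm and under the same assumptions. The contributions are:

1) DRank-RF-D attains the minimax RKHS-norm rate in one round, with optimal dependence on the confidence level. It needs $N^{1/(2r+2)}$ features up to a logarithm, and no input leaves its processor (Theorem 1).

2) The worst-case pair error of DRank-RF is $N^{-r/(2r+1)}+m^{-r/(1+r)}$ up to logarithms (Theorem 2). DRank-RF-D lowers the second term to $m^{-r}$.

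3) Every term of our RKHS-norm rate has a matching lower bound, up to a logarithm in the feature term (Theorem 3).

Section 2 gives the background and Section 3 the algorithm. Section 4 states the results, and Section 5 compares them with earlier work. All proofs are in the appendices. We report no experiments.

## 2 BACKGROUND

Let $\mathcal X\subset\mathbb R^q$ be compact. The sample $D=\{(x_i,y_i)\}_{i=1}^N$ is drawn independently from $\rho$ on $\mathcal X\times[-b,b]$. It is stored in disjoint parts $D_1,\dots,D_p$, assigned independently of the data. The kernel is
$$K(x,x')=\int\psi(x,\omega)\psi(x',\omega)\,d\pi(\omega),$$
with RKHS $\mathcal H_K$ and $K_x=K(x,\cdot)$. All processors share frequencies $\omega_1,\dots,\omega_m$, drawn i.i.d. from $\pi$ independently of the data. Put $\phi_m(x)=m^{-1/2}(\psi(x,\omega_k))_{k\le m}$.

### 2.1 LEAST SQUARE RANKING (LSRANK)

The regression function $f_\rho(x)=\mathbb E[y\mid x]$ minimizes the ranking risk $\mathbb E(y-y'-f(x)+f(x'))^2$. LSRank minimizes the empirical version plus $2\lambda\|f\|_K^2$. Our $\lambda$ is thus the $\lambda/2$ of [DRF].

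Write $\mathrm{Cov}(\xi,\zeta)=\mathbb E[(\xi-\mathbb E\xi)\otimes(\zeta-\mathbb E\zeta)]$ and $\mathrm{Cov}(\xi)=\mathrm{Cov}(\xi,\xi)$. The pairwise integral operator $L_K$ of [DRF] is $L=\mathrm{Cov}(K_x)$. Its effective dimension is $\mathcal N(\lambda)=\mathrm{tr}\,L(L+\lambda)^{-1}$.

**Assumption 1** (as in [DRF]). The function $\psi$ is continuous and $|\psi|\le\tau$, with $\tau\ge1$. Moreover $f_\rho=L^ru$ with $0<r\le1$ and $\|u\|_K\le R$.

The last identity defines $f_\rho$ on all of $\mathcal X$. We write $\Delta_{x,x'}f=f(x)-f(x')$ and call $|\Delta_{x,x'}(f-f_\rho)|$ the *pair error*. It is at most $2\tau\|f-f_\rho\|_K$.

### 2.2 DISTRIBUTED RANKING WITH RANDOM FEATURES (DRANK-RF)

For a set $I$ of sample points, let $W_I$ be the centering matrix $\mathbf I-\mathbf 1\mathbf 1^T/|I|$, and put
$$A_I=|I|^{-1/2}(\phi_m(x_i))_{i\in I}W_I,\qquad G_I=|I|^{-1}W_I\,(K(x_i,x_k))_{i,k\in I}\,W_I,\qquad \bar y_I=|I|^{-1/2}(y_i)_{i\in I}.$$
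For fixed weights $w_j\ge0$ with sum one, DRank-RF returns
$$\bar f=\sum_j w_j\langle g_j,\phi_m(\cdot)\rangle,\qquad g_j=(A_{D_j}A_{D_j}^T+\lambda)^{-1}A_{D_j}\bar y_{D_j}.\tag{1}$$
Define $N_w$ by $1/N_w=\sum_jw_j^2/|D_j|$. In [DRF], $w_j\propto|D_j|^2$, which gives $N_w=N$ for equal parts. The choice $w_j=|D_j|/N$ always gives $N_w=N$.

**Complexity Analysis** For $m\le|D_j|$, processor $j$ uses $O(m^2|D_j|)$ time and sends $m$ numbers.

## 3 PROPOSED ALGORITHM

An expansion $\sum_i\alpha_iK_{x_i}$ is represented by the function $\omega\mapsto\sum_i\alpha_i\psi(x_i,\omega)$, and the vector $\sum_i\alpha_i\phi_m(x_i)$ samples this function at the $m$ frequencies. DRank-RF uses such a vector directly as its list of coefficients. We instead reconstruct a kernel expansion from it.

The global processor holds a set $D_0$ of $n_0$ i.i.d. inputs, called *anchors*. They may be unlabeled data. They may also be a fixed subset of the inputs of one local processor, which then acts as the global one. Write $A_0$ and $G_0$ for their matrices.

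---

**Algorithm 1** DRank-RF with decoding (DRank-RF-D)

**Input**: $\lambda>0$ and a block size $B\le\min_j|D_j|$.

**Local processor**: cut $D_j$ into blocks $I$ with $B\le|I|\le2B$. Compute $h_I=A_I(G_I+\lambda)^{-1}\bar y_I$ and send $\sum_{I\subset D_j}|I|\,h_I\in\mathbb R^m$.

**Global processor**: form $\bar h=N^{-1}\sum_I|I|\,h_I$ and
$$c=G_0A_0^T\,(A_0G_0A_0^T+\lambda^2)^{-1}\,\bar h.$$

**Output**: $\hat f=n_0^{-1/2}\sum_{x_i\in D_0}c_iK_{x_i}$.

---

The decoder is a ridge regression over frequencies, with a squared covariance operator and penalty $\lambda^2$. Squaring accommodates every $r\le1$, while the leverage of a single frequency stays of order $1/\lambda$.

**Complexity Analysis** Direct solves take $O((B^2+m)|D_j|)$ local time, and each processor sends $m$ numbers once. For $r\le1/2$ we may take $B\le m$.

For $r>1/2$, take the smallest $B$ allowed in (4) below. Conjugate gradients reach any inverse-polynomial precision in $O(\lambda^{-1/2}\log N)$ steps per block. This costs $O(B\lambda^{-1/2}\log N)=O(m^2)$ per sample. So the local time is $O(m^2|D_j|)$ in both cases, as for DRank-RF.

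Decoding costs $O(n_0^2m+n_0m^2+m^3)$ once. A prediction costs $n_0$ kernel evaluations.

## 4 THEORETICAL ANALYSIS

For $\delta\in(0,1)$ put
$$t=\log(e/\delta),\qquad \ell=\log(eN/\delta),\qquad s=\min\{r,1/2\}.$$
The constant $c_0\ge1$ and the constants hidden in $\lesssim$ depend only on $\tau,b,R$.

For $\mathcal C\subset\mathcal X$, let $\mathcal J(\mathcal C)=\int_0^\infty\sqrt{\log\mathrm{cov}(\epsilon)}\,d\epsilon$, where $\mathrm{cov}(\epsilon)$ is the covering number of $\{K_x:x\in\mathcal C\}$ in $\mathcal H_K$. For two points, $\mathcal J\le2\tau$. If $x\mapsto K_x$ is Hölder continuous, then $\mathcal J(\mathcal X)<\infty$.

### 4.1 CONVERGENCE RATE OF DRANK-RF-D

**Theorem 1.** *Under Assumption 1, let $\lambda\in(0,1]$ and $\min\{m,B,n_0\}\ge c_0\ell/\lambda$. Fix $\mathcal C\subset\mathcal X$ and put*
$$\mathcal B=\lambda^r+\lambda^s\Big(\frac{\ell}{B\lambda}+\sqrt{\frac{t}{n_0\lambda}}\Big).$$
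*With probability at least $1-\delta$,*
$$\|\hat f-f_\rho\|_K\lesssim\mathcal B+\sqrt{\frac{\mathcal N(\lambda)+t}{N\lambda}},\tag{2}$$
$$\sup_{x,x'\in\mathcal C}|\Delta_{x,x'}(\hat f-f_\rho)|\lesssim\mathcal B+\frac{\mathcal J(\mathcal C)+\sqrt t}{\sqrt{N\lambda}}.\tag{3}$$

We have $\mathcal B\le3\lambda^r$ whenever
$$B\ge c_0\ell\,\lambda^{-\max\{1,\,r+1/2\}},\qquad n_0\ge c_0\ell\,\lambda^{-\max\{1,\,2r\}}.\tag{4}$$
Substitution into (2) and (3) gives the following.

**Corollary 1.** *Suppose also that $\mathcal N(\mu)\le c_\gamma\mu^{-\gamma}$ for all $\mu>0$, where $0<\gamma\le1$. (This always holds with $\gamma=1$ and $c_\gamma=\tau^2$.) Let*
$$\lambda=\max\big\{N^{-\frac1{2r+1+\gamma}},\ (t/N)^{\frac1{2r+1}},\ c_0\ell/m\big\}.$$
*If $\lambda\le1$ and (4) holds, then with probability at least $1-\delta$,*
$$\|\hat f-f_\rho\|_K\lesssim(1+\sqrt{c_\gamma})\,N^{-\frac r{2r+1+\gamma}}+\Big(\frac tN\Big)^{\frac r{2r+1}}+\Big(\frac\ell m\Big)^r.\tag{5}$$
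*If the first entry of the maximum is dropped, and (4) holds for the new $\lambda$, then (3) is $\lesssim(1+\mathcal J(\mathcal C))(t/N)^{r/(2r+1)}+(\ell/m)^r$.*

**Remark 1.** *Take $\gamma=1$, equal parts of size $n=N/p$, and $B=n_0=n$, so that no extra data are used. Omitting logarithms, choose $\lambda=\max\{N^{-1/(2r+2)},n^{-1/\max\{1,2r\}}\}$ and $m=1/\lambda$. Then (2) gives*
$$N^{-r/(2r+2)}+n^{-\min\{r,1/2\}}.$$
*For $p\ge\sqrt N$ this is at most of the order $n^{-r/(1+r)}$ stated in [DRF]. It is polynomially smaller if $r<1$ and $p=N^a$ with $1/2<a<1$. For $p=o(\sqrt N)$ it is minimax optimal, and the stated rate is impossible.*

### 4.2 CONVERGENCE RATE OF DRANK-RF

**Theorem 2.** *Let $m\le\min_j|D_j|$, and let $\bar f$ be given by (1).*

*(a) Under Assumption 1, let $\lambda\in(0,1]$ and $m\ge c_0\ell/\lambda$. For each fixed pair $x,x'$, with probability at least $1-\delta$,*
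$$|\Delta_{x,x'}(\bar f-f_\rho)|\lesssim\lambda^r+\sqrt{\frac\ell{N_w\lambda}}+\frac\ell{m\lambda}.$$

*(b) There are absolute constants $c,m_0>0$ with the following property. If $m\ge m_0\log(2p)$, then for every $\lambda>0$ some problem satisfying Assumption 1 with $\tau=b=R=1$ has a fixed pair whose error is at least $c\,m^{-r/(1+r)}$ with probability at least $1/10$.*

**Remark 2.** *Balancing (a) gives $(\ell/N_w)^{r/(2r+1)}+(\ell/m)^{r/(1+r)}$. For $N_w=N$ this is sharp up to logarithms, by (b) and Theorem 3(b). To reach the minimax pair error, DRank-RF therefore needs $N^{(1+r)/(2r+1)}$ features, whereas $N^{1/(2r+1)}$ suffice for DRank-RF-D. The hard pairs in (b) lie outside the support of the training inputs. An RKHS-norm guarantee has to cover such pairs.*

### 4.3 LOWER BOUNDS

Call a procedure *feature-based* if it sees $D$ only through the labels, the vectors $\phi_m(x_i)$, and the Gram matrix $(K(x_i,x_k))_{i,k}$. It may know $K$, $\psi$, the frequencies and the input distribution. This class contains DRank-RF, its multi-round version in [DRF], and DRank-RF-D with unlabeled anchors. We set $\|f\|_K=\infty$ for $f\notin\mathcal H_K$.

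**Theorem 3.** *Let $0<r,\gamma\le1$, $\delta\le1/20$ and $t\le\min\{N,m\}$. In each case below, some problem satisfying Assumption 1 with $\tau=b=R=1$ and $\mathcal N(\mu)\le\mu^{-\gamma}$ forces the stated error with probability greater than $\delta$.*

*(a) Every estimator has RKHS-norm error at least $\frac1{15}N^{-r/(2r+1+\gamma)}$.*

*(b) Every estimator has pair error, and RKHS-norm error, at least $\frac14(t/N)^{r/(2r+1)}$.*

*(c) Every feature-based procedure has RKHS-norm error at least $(t/4m)^r$.*

**Remark 3.** *These bounds match (5), except for $\ell$ in place of $t$ in the last term. For $\delta\le1/N$ they match up to constants.*

**Remark 4.** *Already for $p=1$, part (a) excludes Theorems 1 and 2 of [DRF] with constants depending only on $\tau,b,R,r$. Those statements also fail for a fixed problem. Take the Gaussian kernel on a set with nonempty interior. Every member of $\mathcal H_K$ extends to a real-analytic function vanishing at infinity, and no nonzero finite sum of Fourier features does. Hence $\|\bar f-f_\rho\|_K=\infty$ whenever $\bar f\ne0$.*

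## 5 COMPARED WITH THE RELATED WORKS

Table 1: Guarantees for $\gamma=1$ and equal parts, without extra unlabeled data. Logarithms are omitted, and $M$ is the number of rounds. The first two rows are as reported in [DRF].

| Algorithm | Error | Rate | Features | Range of $p$ |
|---|---|---|---|---|
| DRank (Chen et al., 2021) | RKHS | $(N/p)^{-\frac r{2r+2}}$ | / | any |
| DRank-C (Chen et al., 2021) | RKHS | $N^{-\frac r{2r+2}}$ | / | $\le N^{\frac{rM}{(1+r)(M+1)}}$ |
| Regression, $r\le\frac12$ (Li et al., 2023) | $L^2$ | $N^{-\frac{2r+1}{4r+4}}$ | $N^{\frac{2r+1}{2r+2}}$ | $\le N^{\frac{2r+1}{2r+2}}$ |
| **DRank-RF-D** | RKHS | $N^{-\frac r{2r+2}}$ | $N^{\frac1{2r+2}}$ | $\le N^{\frac{\min\{2r+1,2\}}{2r+2}}$ |
| DRank-RF (Theorem 2) | pair | $N^{-\frac r{2r+1}}$ | $N^{\frac{1+r}{2r+1}}$ | $\le N^{\frac r{2r+1}}$ |
| **DRank-RF-D** | pair | $N^{-\frac r{2r+1}}$ | $N^{\frac1{2r+1}}$ | $\le N^{\frac{\min\{2r,1\}}{2r+1}}$ |

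The closest valid ranking result is that for DRank-C. We reach its rate in one round, for more processors, and without exchanging inputs. We improve the rate when $\gamma<1$.

Optimal rates for random feature regression are known in $L^2$ (Rudi & Rosasco, 2017; Li et al., 2023; Nguyen & Mücke, 2025; Wang, 2026). The smoothness exponent in those papers is our $r+1/2$. For $\gamma=1$ they use $N^{(2r+1)/(2r+2)}$ features, a number that grows with $r$. At $r=1$ this is $N^{3/4}$, against our $N^{1/4}$. The norms differ, however, and we make no claim of $L^2$ optimality. Ming & Yu (2026) prove noiseless approximation bounds for random features in interpolation norms weaker than the RKHS norm.

For regression, the RKHS-norm minimax rate is known (Blanchard & Mücke, 2018). Theorem 3(a,b) adapts the standard testing arguments to the centered operator. That rate is attained by averaged exact estimators (Mücke & Blanchard, 2018), whose evaluation needs all inputs. It is also attained on one machine by Nyström and sketching methods (Lin & Cevher, 2020; Wang & Wang, 2026), which project on subspaces built from inputs. Pointwise and uniform errors of exact kernel ridge regression are studied by Yang et al. (2017) and Tuo & Zou (2024). To our knowledge, the feature terms $m^{-r}$ and $m^{-r/(1+r)}$ and their sharpness are new.

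Several ingredients are borrowed. Second-order expansion of local inverses comes from Lin et al. (2017), and concentration of whitened feature operators from Rudi & Rosasco (2017). The duality between random features and sampling is developed by Bach (2017) and Chen et al. (2023). Wang et al. (2023) express local kernel estimators in a shared basis to avoid sending inputs. Our decoder is a form of regularization in Hilbert scales (Natterer, 1984), and Zhai et al. (2024) also estimate powers of a kernel from unlabeled data.

## 6 CONCLUSIONS

Decoding the random feature message gives the minimax RKHS-norm rate for distributed ranking in one round. The number of features is optimal among feature-based procedures, up to a logarithm. Using the features directly as predictors, as DRank-RF does, provably requires more of them even for the pair error. We have not shown that (4) is necessary, or that our feature count is minimal for the pair error. The choice of $\lambda$ assumes that $r$ and $\gamma$ are known.

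## REFERENCES

- [DRF] Distributed least square ranking with random features. Manuscript.
- Bach. On the equivalence between kernel quadrature rules and random feature expansions. JMLR, 2017.
- Blanchard, Mücke. Optimal rates for regularization of statistical inverse learning problems. Found. Comput. Math., 2018.
- Chen, Long, Wu. A duality framework for analyzing random feature and two-layer neural networks. arXiv:2305.05642, 2023.
- Chen, Wang, Wang, Zheng. Distributed ranking with communications: approximation analysis and applications. AAAI, 2021.
- Hsu, Kakade, Zhang. A tail inequality for quadratic forms of subgaussian random vectors. Electron. Commun. Probab., 2012.
- Li, Liu, Wang. Towards sharp analysis for distributed learning with random features. IJCAI, 2023.
- Lin, Cevher. Convergences of regularized algorithms and stochastic gradient methods with random projections. JMLR, 2020.
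- Lin, Guo, Zhou. Distributed learning with regularized least squares. JMLR, 2017.
- Ming, Yu. Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401, 2026.
- Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. Statist. Probab. Lett., 2017.
- Mücke, Blanchard. Parallelizing spectrally regularized kernel algorithms. JMLR, 2018.
- Natterer. Error bounds for Tikhonov regularization in Hilbert scales. Appl. Anal., 1984.
- Nguyen, Mücke. Random feature approximation for general spectral methods. arXiv:2506.16283, 2025.
- Rahimi, Recht. Random features for large-scale kernel machines. NIPS, 2007.
- Rudi, Rosasco. Generalization properties of learning with random features. NIPS, 2017.
- Smale, Zhou. Learning theory estimates via integral operators and their approximations. Constr. Approx., 2007.
- Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.
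- Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Tuo, Zou. Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248, 2024.
- Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge, 2012.
- Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- Wang. On the optimality of random features under general conditions: misspecified cases and robust learning. arXiv:2610.18333, 2026.
- Wang, Liu, Lin, Zhou. Adaptive distributed kernel ridge regression: a feasible distributed learning scheme for data silos. arXiv, 2023.
- Wang, Wang. Random projections for spectral algorithms: optimal rates in Sobolev norms. arXiv:2610.30948, 2026.
- Yang, Bhattacharya, Pati. Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753, 2017.
- Zhai, Pukdee, Jin, Balcan, Ravikumar. Spectrally transformed kernel regression. ICLR, 2024.
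- Zhang, Duchi, Wainwright. Divide and conquer kernel ridge regression. JMLR, 2015.

## A PRELIMINARY DEFINITIONS

A tilde denotes centering by the mean over inputs, and $\mathrm{Cov}_I$ is covariance under the empirical measure of $I$. Put $\eta_n=\sqrt{\ell/(n\lambda)}$. The hypotheses of Theorems 1 and 2(a) imply $1/N\le\lambda\le1$. The published tools we use are stated in Appendix E.

**Population operators.** Define maps into $L^2(\rho_{\mathcal X})$ by $Sf=\tilde f$ and $S_mg=\langle g,\tilde\phi_m\rangle$. Let $\psi_\omega=\tilde\psi(\cdot,\omega)$, so that $\|\psi_\omega\|\le\tau$. Then
$$L=S^*S,\qquad T:=SS^*=\mathbb E_\omega\,\psi_\omega\otimes\psi_\omega,\qquad T_m:=S_mS_m^*=\frac1m\sum_k\psi_{\omega_k}\otimes\psi_{\omega_k}.$$
Let $\Gamma=S_m^*S=\mathrm{Cov}(\phi_m,K_x)$ and $Q=(L+\lambda)^{-1}$.

**Empirical operators.** Let $S_If=|I|^{-1/2}W_I(f(x_i))_{i\in I}$, and let $\psi^I_\omega$ be this vector for $f=\psi(\cdot,\omega)$. Then $\|\psi_\omega^I\|\le\tau$ and
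$$G_I=S_IS_I^*=\mathbb E_\omega\,\psi^I_\omega\otimes\psi^I_\omega,\qquad A_I^TA_I=\frac1m\sum_k\psi^I_{\omega_k}\otimes\psi^I_{\omega_k}.\tag{6}$$
Put $L_I=S_I^*S_I=\mathrm{Cov}_I(K_x)$, $\Gamma_I=A_IS_I=\mathrm{Cov}_I(\phi_m,K_x)$ and $Q_I=(L_I+\lambda)^{-1}$. The index $0$ refers to the anchors.

**The target.** Let $u_\lambda=Qf_\rho$. Since $\|L\|\le\tau^2$, spectral calculus gives
$$f_\rho=Lu_\lambda+\lambda u_\lambda,\qquad\lambda\|u_\lambda\|\le R\lambda^r,\qquad\|Su_\lambda\|\le\|Q^{-1/2}u_\lambda\|\lesssim\lambda^{s-1/2}.\tag{7}$$

**Message and decoder.** Let $\varepsilon_i=y_i-f_\rho(x_i)$ and $w_I=|I|/N$. We have $A_I=A_IW_I$, the matrices $W_I$ and $G_I$ commute, and $(G_I+\lambda)^{-1}S_I=S_IQ_I$. Hence $\bar h=h^\circ+\mathbf M\varepsilon$, where
$$h^\circ=\sum_Iw_I\Gamma_IQ_If_\rho,\qquad\mathbf M\varepsilon=\sum_Iw_I|I|^{-1/2}A_I(G_I+\lambda)^{-1}\varepsilon_I.$$
Also $\Gamma_0\Gamma_0^*=A_0G_0A_0^T$ and $L_0\Gamma_0^*=S_0^*G_0A_0^T$. Therefore
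$$\hat f=\mathcal D\bar h,\qquad\mathcal D=L_0\Gamma_0^*(\Gamma_0\Gamma_0^*+\lambda^2)^{-1}.$$

## B PROOF OF THEOREM 1

### B.1 BOUND TERMS

Call a random element $z$ of a separable Hilbert space *admissible* if $\|z\|^2\le c_1/\lambda$ and $\|\mathbb Ez\otimes z\|\le c_1$. Here $c_1\ge1$ is a large constant depending only on $\tau,b,R$. We then choose $c_0$ large in terms of $c_1$.

**Lemma 1.** *Let $n\ge c_0\ell/\lambda$. There is $C$, depending only on $c_1$, such that the following hold.*

*(i) For $n$ independent copies of an admissible $z$, with probability at least $1-\delta/(20N)$,*
$$\Big\|\frac1n\sum_iz_i\otimes z_i-\mathbb Ez\otimes z\Big\|\le C\eta_n\le\frac12,\qquad\frac1n\sum_i\|z_i\|^2\le2\mathbb E\|z\|^2+1.$$

*(ii) Let $z=z(x)$ with $\tilde z$ admissible. Take disjoint groups $I$ of at least $n$ training points, with weights $w_I\ge0$ of sum one and $1/N_w=\sum_Iw_I^2/|I|$. With probability at least $1-\delta/10$,*
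$$\max_I\|(\mathrm{Cov}_I-\mathrm{Cov})(z)\|\le C\eta_n\le\frac12,\qquad\Big\|\sum_Iw_I(\mathrm{Cov}_I-\mathrm{Cov})(z)\Big\|\le C(\eta_{N_w}+\eta_n^2).$$

*Proof.* Let $\Sigma=\mathbb Ez\otimes z$, $a_i\ge0$ and $X_i=a_i(z_i\otimes z_i-\Sigma)$. Then $\|X_i\|\le a_ic_1/\lambda$. For any unit vector $e$,
$$\sum_i\mathbb EX_i^2\preceq V:=\frac{c_1}\lambda\Big(\sum_ia_i^2\Big)(\Sigma+c_1\,e\otimes e),\qquad\frac{\mathrm{tr}\,V}{\|V\|}\le\frac2\lambda\le2N.$$
Proposition 2 with $\theta=8\ell$ gives, outside probability $\delta/(100N)$,
$$\Big\|\sum_iX_i\Big\|\lesssim\Big(\frac\ell\lambda\sum_ia_i^2\Big)^{1/2}+\frac\ell\lambda\max_ia_i.\tag{8}$$
Taking $a_i=1/n$ proves the first bound of (i). Next apply Proposition 1 to $\|z\|^2$, whose second moment is at most $(c_1/\lambda)\mathbb E\|z\|^2$. The empirical mean is at most $2\mathbb E\|z\|^2+C\eta_n^2$, which proves the second bound.

For (ii), assume $\mathbb Ez=0$ and write $\mathrm{Cov}_I(z)=|I|^{-1}\sum_{i\in I}z_i\otimes z_i-\bar z_I\otimes\bar z_I$. Proposition 1 and a union bound give $\|\bar z_I\|^2\lesssim\eta_n^2$ for all groups, of which there are at most $N$. Apply (8) in each group, and once more with $a_i=w_I/|I|\le1/n$ for $i\in I$. ∎

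Below, Lemma 1 is applied conditionally on the inputs or on the frequencies. The remaining lemmas hold on the intersection of the resulting events.

**Lemma 2.** *For all $h\in\mathbb R^m$ and $v\in\mathcal H_K$,*
$$\|\mathcal Dh-L_0v\|^2\le2\big(\|h-\Gamma_0v\|^2+\lambda^2\|v\|^2\big).$$
*In particular, $\|\mathcal D\|\le\sqrt2$.*

*Proof.* Given the anchors, let $z=(L_0^2+\lambda^2)^{-1/2}S_0^*\psi^0_\omega$. Then
$$\|z\|^2\le\tau^2\|L_0(L_0^2+\lambda^2)^{-1}\|\le\tau^2/(2\lambda).$$
By (6), $S_0^*\psi_\omega^0$ has second moment $L_0^2$ and empirical second moment $\Gamma_0^*\Gamma_0$. So $z$ is admissible, and Lemma 1(i) gives $\Gamma_0^*\Gamma_0+\lambda^2\succeq\frac12(L_0^2+\lambda^2)$.

Now $\mathcal Dh=L_0\hat v$, where $\hat v$ minimizes $F(v)=\|h-\Gamma_0v\|^2+\lambda^2\|v\|^2$. Hence
$$F(v)\ge F(v)-F(\hat v)=\langle v-\hat v,(\Gamma_0^*\Gamma_0+\lambda^2)(v-\hat v)\rangle\ge\tfrac12\|L_0(v-\hat v)\|^2.\qquad∎$$

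**Lemma 3.** *We have $Q_I\preceq2Q$ for all blocks, and $\|h^\circ-\Gamma u_\lambda\|\lesssim\lambda^s(\eta_N+\eta_B^2)$.*

*Proof.* The elements $QS^*\psi_\omega$ and $(T+\lambda)^{-1/2}\psi_\omega$ have squared norm at most $\tau^2/\lambda$. Their second moments are $L^2Q^2$ and $T(T+\lambda)^{-1}$, so both are admissible. With $P=\Gamma Q$, Lemma 1(i) gives
$$\|P\|^2=\|QS^*T_mSQ\|\le2,\qquad\|(T+\lambda)^{-1/2}S_m\|^2\le2.$$

Fix such frequencies and put $\chi(x)=\phi_m(x)-PK_x$. Then $\|\chi\|\le3\tau$. For $g\in\mathbb R^m$,
$$\langle g,\tilde\chi\rangle=S_mg-SQS^*S_mg=\lambda(T+\lambda)^{-1}S_mg.$$
It follows that $\|\mathrm{Cov}(\chi)\|\le2\lambda$. Thus $z=(Q^{1/2}K_x,\lambda^{-1/2}\chi(x))$ is admissible after centering.

Let $E_I=(\mathrm{Cov}_I-\mathrm{Cov})(\chi,K_x)$. Reading off the operator blocks in Lemma 1(ii), we get
$$\|Q^{1/2}(L_I-L)Q^{1/2}\|\le C\eta_B\le\tfrac12,$$
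$$\|E_IQ^{1/2}\|\lesssim\sqrt\lambda\,\eta_B,\qquad\Big\|\sum_Iw_IE_IQ^{1/2}\Big\|\lesssim\sqrt\lambda\,(\eta_N+\eta_B^2).$$
The first bound gives $Q_I\preceq2Q$. Put $u_I=Q_If_\rho$. Since $u_I-u_\lambda=Q_I(L-L_I)u_\lambda$, the first bound and (7) also give
$$\|Q^{-1/2}(u_I-u_\lambda)\|\lesssim\eta_B\lambda^{s-1/2}.$$

Next, $\Gamma-PL=\lambda P$, so $E_I=\Gamma_I-P(L_I+\lambda)$. Consequently $E_Iu_I=\Gamma_Iu_I-\Gamma u_\lambda$, and
$$h^\circ-\Gamma u_\lambda=\Big(\sum_Iw_IE_I\Big)u_\lambda+\sum_Iw_IE_I(u_I-u_\lambda).$$
Insert $Q^{1/2}Q^{-1/2}$ in both terms. They are $\lesssim\lambda^s(\eta_N+\eta_B^2)$ and $\lesssim\lambda^s\eta_B^2$, respectively. ∎

**Lemma 4.** *We have $\|\mathbf M\|^2\le2/(N\lambda)$ and $\|\mathbf M\|_{HS}^2\le(8\mathcal N(\lambda)+5)/(N\lambda)$.*

*Proof.* Put $H_I=A_I(G_I+\lambda)^{-1}A_I^T$. Then $\mathbf M\mathbf M^T\preceq(N\lambda)^{-1}\sum_Iw_IH_I$.

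Given the inputs, $(G_I+\lambda)^{-1/2}\psi^I_\omega$ is admissible. By (6), its empirical second moment has the same nonzero eigenvalues as $H_I$. Lemma 1(i) gives $\|H_I\|\le2$ and $\mathrm{tr}\,H_I\le2\,\mathrm{tr}(L_IQ_I)+1$.

Finally, use $Q_I\preceq2Q$ and apply Lemma 1(i) to $Q^{1/2}\tilde K_x$:
$$\mathrm{tr}(L_IQ_I)\le\frac2{|I|}\sum_{i\in I}\|Q^{1/2}\tilde K_{x_i}\|^2\le4\mathcal N(\lambda)+2.\qquad∎$$

### B.2 PROOF OF THEOREM 1

We first bound the anchor error. Condition on the frequencies and let $\xi(x)=(K_x,\phi_m(x))$, so that $\|\tilde\xi\|\le3\tau$. With $\mathbb E_0$ denoting the mean over anchors,
$$\big((L_0-L)u_\lambda,\ (\Gamma_0-\Gamma)u_\lambda\big)=(\mathbb E_0-\mathbb E)[\tilde\xi\tilde u_\lambda]-\mathbb E_0[\tilde\xi]\,\mathbb E_0[\tilde u_\lambda].$$
By (7), $\mathbb E\tilde u_\lambda^2\lesssim\lambda^{2s-1}$ and $|\tilde u_\lambda|\lesssim\lambda^{s-1}$. Apply Proposition 1 to $\tilde\xi\tilde u_\lambda$ and to $\tilde u_\lambda$, and use $n_0\lambda\ge t$. Outside probability $\delta/10$,
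$$\|(L_0-L)u_\lambda\|+\|(\Gamma_0-\Gamma)u_\lambda\|\lesssim\lambda^s\sqrt{t/(n_0\lambda)}.\tag{9}$$

Now write
$$\mathcal Dh^\circ-f_\rho=(\mathcal Dh^\circ-L_0u_\lambda)+(L_0-L)u_\lambda-\lambda u_\lambda.$$
Lemma 2 with $v=u_\lambda$, Lemma 3, (7) and (9) yield
$$\|\mathcal Dh^\circ-f_\rho\|_K\lesssim\mathcal B+\lambda^s\eta_N.$$
If $r\le1/2$, then $\lambda^s\eta_N\le\lambda^r$. Otherwise,
$$\lambda^s\eta_N=\sqrt{\ell/N}\lesssim\sqrt{t/N}+N^{-1/3}\le\lambda^r+2\sqrt{t/(N\lambda)},$$
because $N^{-1/3}\le\max\{\lambda,(N\lambda)^{-1/2}\}$. So the noiseless error obeys both (2) and (3).

It remains to bound $\mathcal D\mathbf M\varepsilon$. Given all inputs and frequencies, the $\varepsilon_i$ are independent and centered, and each lies in an interval of length $2b$. By Lemmas 2 and 4,
$$\|\mathcal D\mathbf M\|^2\le\frac4{N\lambda},\qquad\|\mathcal D\mathbf M\|_{HS}^2\lesssim\frac{\mathcal N(\lambda)+1}{N\lambda}.$$
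The two parts of Proposition 3, each with failure probability $\delta/10$, give the remaining terms of (2) and (3).

We used Lemma 1(i) at most $2N+3$ times and Lemma 1(ii) once. The total failure probability is at most $\delta/4+4\delta/10<\delta$. ∎

## C PROOF OF THEOREM 2

### C.1 BOUND TERMS

Let $v=\phi_m(x)-\phi_m(x')$. The population ridge solution is $g_\lambda=S_m^*(T_m+\lambda)^{-1}Sf_\rho$.

**Lemma 5.** *Under the hypotheses of (a), with probability at least $1-\delta/4$, we have $T_m+\lambda\succeq\frac12(T+\lambda)$ and*
$$|\langle v,g_\lambda\rangle-\Delta_{x,x'}f_\rho|\lesssim\lambda^r+\eta_m^2.$$

*Proof.* Put $k=K_x-K_{x'}$, $\alpha=Su_\lambda$ and $\beta=SQk$. Define
$$d(\omega)=\psi(x,\omega)-\psi(x',\omega),\qquad a(\omega)=\langle\alpha,\psi_\omega\rangle,\qquad e(\omega)=d(\omega)-\langle\beta,\psi_\omega\rangle.$$
By (7) and $\|\beta\|\le\tau/\sqrt\lambda$, we have $|a|\lesssim\lambda^{s-1/2}$ and $|e|\lesssim\lambda^{-1/2}$. Also $\mathbb Ea^2=\|LQf_\rho\|^2\lesssim1$ and $\mathbb Ee^2\le8\tau^2+2\|LQk\|^2\lesssim1$.

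Let $\nu$ denote the empirical mean over frequencies minus the expectation. Since $(T+\lambda)\alpha=Sf_\rho$ and $(T+\lambda)\beta=Sk=\mathbb E[d\,\psi_\omega]$,
$$(T_m+\lambda)^{-1}Sf_\rho=\alpha-(T_m+\lambda)^{-1}\nu(a\psi_\omega),$$
$$S_mv=Sk+\nu(d\,\psi_\omega)=(T_m+\lambda)\beta+\nu(e\psi_\omega).$$
Taking the inner product of these two identities gives
$$\langle v,g_\lambda\rangle=\langle k,Lu_\lambda\rangle+\nu(ea)-\big\langle\nu(e\psi_\omega),(T_m+\lambda)^{-1}\nu(a\psi_\omega)\big\rangle.$$
By (7), the first term is within $2\tau R\lambda^r$ of $\Delta_{x,x'}f_\rho$. By Proposition 1 and $2s\ge r$,
$$|\nu(ea)|\lesssim\lambda^s(\eta_m+\eta_m^2)\lesssim\lambda^r+\eta_m^2.$$
Finally, $((T+\lambda)^{-1/2}\psi_\omega,e,a)$ is admissible. Lemma 1(i) gives the stated operator inequality. It also bounds $(T+\lambda)^{-1/2}\nu(e\psi_\omega)$ and $(T+\lambda)^{-1/2}\nu(a\psi_\omega)$ in norm by $C\eta_m$. So the last term is $\lesssim\eta_m^2$. ∎

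### C.2 PROOF OF THEOREM 2(a)

Fix frequencies as in Lemma 5, and let $h=f_\rho-\langle g_\lambda,\phi_m\rangle$. The minimum value of the population ridge problem is
$$\mathrm{Var}(h)+\lambda\|g_\lambda\|^2=\lambda\langle Sf_\rho,(T_m+\lambda)^{-1}Sf_\rho\rangle\le2\lambda\|f_\rho\|_K^2.$$
Hence $\mathrm{Var}(h)\lesssim\lambda$ and $|h|\lesssim1$. With $V=(\mathrm{Cov}(\phi_m)+\lambda)^{-1/2}$, the element $(V\phi_m,h/\sqrt\lambda)$ is admissible after centering. Put
$$F_j=(\mathrm{Cov}_{D_j}-\mathrm{Cov})(V\phi_m),\qquad\xi_j=(\mathrm{Cov}_{D_j}-\mathrm{Cov})(V\phi_m,h/\sqrt\lambda).$$

Let $g_j^\circ$ be the local solution for the noiseless labels $f_\rho(x_i)$. The normal equation $\mathrm{Cov}(\phi_m,h)=\lambda g_\lambda$ gives
$$g_j^\circ-g_\lambda=\sqrt\lambda\,V(1+F_j)^{-1}\xi_j=\sqrt\lambda\,V\big[\xi_j-(1+F_j)^{-1}F_j\xi_j\big].$$
Since $\|\sqrt\lambda V\|\le1$ and $|D_j|\ge m$, Lemma 1(ii) yields
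$$\Big\|\sum_jw_jg_j^\circ-g_\lambda\Big\|\lesssim\eta_{N_w}+\eta_m^2.$$

The noise term $\sum_jw_j\langle v,g_j-g_j^\circ\rangle$ is linear in $\varepsilon$. Every matrix $A$ satisfies $\|(AA^T+\lambda)^{-1}A\|\le1/(2\sqrt\lambda)$, and $\|v\|\le2\tau$. So the coefficients have squared norm at most $\tau^2/(N_w\lambda)$. By Proposition 3(i), the noise term is $\lesssim\eta_{N_w}$ outside probability $\delta/4$. Adding Lemma 5 proves (a). ∎

### C.3 PROOF OF THEOREM 2(b)

Put $\lambda_0=m^{-1/(1+r)}$. Both examples have noiseless labels. Here and in Appendix D, finite input sets may be identified with subsets of $\mathbb R$.

**Case $\lambda\ge\lambda_0$.** Take $\mathcal X=[-1,1]$, $\psi(x,\omega)=x$, inputs uniform on $\{\pm\sqrt{\lambda_0}\}$, and $f_\rho(x)=\lambda_0^rx$. Then $L=\lambda_0$, so Assumption 1 holds. Each empirical variance is at most $\lambda_0$, so each local slope is at most $\lambda_0^r/2$. The pair $(1,0)$ has error at least $\lambda_0^r/2$.

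**Case $\lambda<\lambda_0$.** Let $\epsilon\le1/8$ be a small absolute constant, and let $d=100m^2$. Inputs $(\sigma,z_1,\dots,z_d)$ are uniform on $\{\pm1\}^{1+d}$. The set $\mathcal X$ contains two further points $x_*$ and $x_\circ$. All features vanish at $x_\circ$, and they have two types.

- With probability $1-\epsilon$ the feature is *clean*. It equals $\sigma/2$ on the cube and $\epsilon$ at $x_*$.
- Otherwise it is *noisy*. It equals $(\sigma+\zeta)/2$ on the cube and $-(1-\epsilon)$ at $x_*$, where $\zeta$ is chosen uniformly from $\{\pm z_1,\dots,\pm z_d\}$.

On the cube, $K=\sigma\sigma'/4+\epsilon\langle z,z'\rangle/(4d)$. The kernel vanishes between the cube and the two extra points. Extend $\sigma$ by zero to these points. Then $\sigma=4\mathbb E[\sigma(x)K_x]$, $L\sigma=\sigma/4$ and $\|\sigma\|_K=2$. So $f_\rho=\sigma/8$ satisfies Assumption 1, and $\Delta_{x_*,x_\circ}f_\rho=0$.

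*A good event.* Let $m_1$ and $m_2$ count the clean and noisy features. By the central limit theorem, for large $m$ the event
$$\epsilon m/2\le m_2\le\epsilon m-\sqrt{\epsilon m}\tag{10}$$
has probability at least $0.13$. Outside probability $1/200$, the noisy features use distinct coordinates. Given such frequencies, $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_{m_2})$ and $\sigma$ consist of independent signs.

Take $\epsilon$ small and $m_0$ large. By Proposition 4, outside probability $2pe^{-c_2m}\le1/100$, the empirical second moment of $(1,\sigma,\boldsymbol\zeta)$ has spectrum in $[1/2,3/2]$ on every processor. All these events hold together with probability at least $1/10$.

Schur complements inherit this spectral bound, so it holds for $\mathrm{Cov}_{D_j}((\sigma,\boldsymbol\zeta))$. For a fixed $j$, define
$$v=\mathrm{Var}_{D_j}(\sigma),\qquad\beta=\mathrm{Cov}_{D_j}(\boldsymbol\zeta,\sigma)/v,\qquad H=\mathrm{Cov}_{D_j}(\boldsymbol\zeta)-v\beta\beta^T.$$
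Then $v\ge1/2$, $\|\beta\|\le1$ and $H\succeq1/2$.

*The local solution.* Split $g_j/\sqrt m$ into its clean part $a_1$ and its noisy part $a_2$, and put $\kappa=4m\lambda\le4m$. These vectors minimize
$$v\Big(\tfrac14-\mathbf 1^Ta_1-(\mathbf 1+\beta)^Ta_2\Big)^2+a_2^THa_2+\kappa(\|a_1\|^2+\|a_2\|^2).$$
Thus $a_1=\varrho\mathbf 1/\kappa$ and $a_2=\varrho(H+\kappa)^{-1}(\mathbf 1+\beta)$, where
$$\frac1{4\varrho}=\frac1v+\frac{m_1}\kappa+(\mathbf 1+\beta)^T(H+\kappa)^{-1}(\mathbf 1+\beta)\le2+\frac{m_1+4m_2}\kappa\le\frac{12m}\kappa.$$
By (10), $\epsilon m_1-(1-\epsilon)m_2=\epsilon m-m_2\ge\sqrt{m_2}$. The predicted score difference is therefore
$$\begin{aligned}\epsilon\mathbf 1^Ta_1-(1-\epsilon)\mathbf 1^Ta_2&\ge\frac\varrho\kappa\Big[\epsilon m_1-(1-\epsilon)m_2\frac{2\kappa}{2\kappa+1}-\sqrt{m_2}\Big]\\&\ge\frac\varrho\kappa\cdot\frac{(1-\epsilon)m_2}{2\kappa+1}\ge\frac\epsilon{192(2\kappa+1)}.\end{aligned}$$
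This holds on every processor, and hence for the weighted average. Since $2\kappa+1\le9m^{r/(1+r)}$, the claim follows. ∎

## D PROOF OF THEOREM 3

For (a) and (b), take $\epsilon\le1$, an integer $1\le d\le\epsilon^{-\gamma}$, and $\mathcal X=\{0,\pm e_1,\dots,\pm e_d\}$. Give mass $\epsilon/2$ to each $\pm e_i$ and the rest to $0$. Let $\psi(x,\omega)=\langle x,\omega\rangle$ with $\omega$ uniform on $\{\pm1\}^d$. Then $\mathcal H_K=\mathbb R^d$, $L=\epsilon$, and $\mathcal N(\mu)\le d(\epsilon/\mu)^\gamma\le\mu^{-\gamma}$.

For $\|\vartheta\|\le\epsilon^r/2$, let $y\in\{\pm1\}$ have conditional mean $\langle\vartheta,x\rangle$. Assumption 1 holds. Bounding the divergence of each label by its $\chi^2$ divergence gives, for the full sample,
$$\mathrm{KL}(\vartheta,\vartheta')\le\tfrac43N\epsilon\|\vartheta-\vartheta'\|^2.$$

**(a)** Take $\epsilon=N^{-1/(2r+1+\gamma)}$ and $d=\lfloor\epsilon^{-\gamma}\rfloor\ge\epsilon^{-\gamma}/2$. Let $\vartheta$ be uniform on $\{\pm\epsilon^r/(5\sqrt d)\}^d$. Neighboring vertices have $\mathrm{KL}\le32/75<1/2$. By Proposition 5, each sign is estimated wrongly with probability at least $1/4$.

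Hence at least $d/8$ signs are wrong with probability at least $1/7$. On that event the error is at least $\epsilon^r/(5\sqrt8)\ge\epsilon^r/15$. Some vertex attains this probability.

**(b)** Take $d=1$, $\epsilon=(t/N)^{1/(2r+1)}$ and $\vartheta=\pm\epsilon^r/4$. Then $\mathrm{KL}\le t/3$. By Proposition 5, for one of the signs the pair $(e_1,0)$ has error at least $\epsilon^r/4$ with probability at least $e^{-t/3}/4>\delta$. Since $\|K_{e_1}-K_0\|_K=1$, the RKHS-norm error is no smaller.

**(c)** Let $x$ be uniform on $\{\pm1\}$ and $\psi(x,\omega)=\omega x$, where $\omega\in\{0,1\}$ equals one with probability $\epsilon=t/(4m)$. Then $K(x,x')=\epsilon xx'$ and $L=\epsilon$, so $\mathcal N(\mu)\le\mu^{-\gamma}$. The two noiseless targets $\pm\epsilon^{r+1/2}x$ satisfy Assumption 1. They are $2\epsilon^r$ apart in $\mathcal H_K$.

With probability $(1-\epsilon)^m\ge e^{-t/2}$, all features vanish. Replacing every $x_i$ by $-x_i$ shows that the labels and the Gram matrix have the same joint law under both targets. On this event, a feature-based output therefore has the same law under both. For one target, the error is at least $\epsilon^r$ with probability at least $e^{-t/2}/2>\delta$. ∎

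## E PROPOSITIONS

**Proposition 1** (Smale & Zhou, 2007, Lemma 2). *Let $\xi_1,\dots,\xi_n$ be i.i.d. in a Hilbert space, with $\|\xi_i\|\le U$ and $\mathbb E\|\xi_i\|^2\le\sigma^2$. With probability at least $1-2e^{-\theta}$,*
$$\Big\|\frac1n\sum_i\xi_i-\mathbb E\xi_1\Big\|\le\sigma\sqrt{2\theta/n}+2U\theta/n.$$

**Proposition 2** (Tropp, 2015, Theorem 7.3.1; for operators, Minsker, 2017). *Let $X_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le U$ and $\sum_i\mathbb EX_i^2\preceq V$. For $\theta\ge1$, with probability at least $1-14(\mathrm{tr}\,V/\|V\|)e^{-\theta}$,*
$$\Big\|\sum_iX_i\Big\|\le\sqrt{2\|V\|\theta}+\tfrac23U\theta.$$

**Proposition 3** (Hsu et al., 2012; Vershynin, 2018, Theorem 8.1.6; both with Hoeffding's lemma). *Let $\varepsilon\in\mathbb R^N$ have independent centered coordinates, each in an interval of length $2b$. Let $Z$ be a linear map from $\mathbb R^N$ into a Hilbert space.*

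*(i) With probability at least $1-e^{-\theta}$, $\|Z\varepsilon\|\le b(\|Z\|_{HS}+\sqrt{2\theta}\|Z\|)$.*

*(ii) There is an absolute constant $C$ such that, for a bounded set $\mathcal T$ with covering numbers $\mathrm{cov}(\epsilon)$, with probability at least $1-2e^{-\theta}$,*
$$\sup_{k,k'\in\mathcal T}|\langle k-k',Z\varepsilon\rangle|\le Cb\|Z\|\Big(\int_0^\infty\sqrt{\log\mathrm{cov}(\epsilon)}\,d\epsilon+\sqrt\theta\,\mathrm{diam}\,\mathcal T\Big).$$

**Proposition 4** (a case of Vershynin, 2012, Theorem 5.39). *There is an absolute constant $c_2>0$ with the following property. Let $z\in\mathbb R^k$ consist of a constant $1$ and independent uniform signs. If $k\le c_2n$, the empirical second moment of $n$ independent copies has spectrum in $[1/2,3/2]$ with probability at least $1-2e^{-c_2n}$.*

**Proposition 5** (Pinsker and Bretagnolle–Huber; Tsybakov, 2009, Chapter 2). *For any test between two laws with divergence $\mathrm{KL}$, the average of the two error probabilities is at least*
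$$\max\Big\{\tfrac12\big(1-\sqrt{\mathrm{KL}/2}\big),\ \tfrac14e^{-\mathrm{KL}}\Big\}.$$
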